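# Calibration of Public Forecasts via Fixed-Point Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foster (1999) showed that a calibrated forecaster of one event needs to conceal only the last digit of the forecast. This paper asks what can be done in high dimension when nothing is concealed. Forecasts lie in a bounded closed convex subset of a Hilbert space. Each period an opponent picks a reaction from a known convex class of maps. The outcome is the reaction to the announced forecast, plus bounded mean-zero noise of the opponent's choosing.

I show that calibration can be guaranteed if and only if, at every accuracy, an approximate fixed point of a single unknown reaction can be found deterministically from a bounded number of approximate evaluations. The bounds connecting the two problems do not involve the dimension.

Two consequences follow for $d$ events scored in root mean square. Against $L$-Lipschitz reactions, the time needed for each accuracy is bounded independently of $d$ exactly when $L\le1$. Against order-preserving (self-fulfilling) reactions it is also bounded, and its worst case over $d$ at accuracy $\epsilon$ is $\exp\exp(\epsilon^{-2+o(1)})$. *Journal of Economic Literature* Classification Numbers: C53, C72, C73.

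Key words: Calibration, leaky forecasts, performative prediction, fixed points, query complexity.

---

Publishing a forecast can change what happens. Post the chance of a jam on every road in a city and drivers will change their routes. Post the chance that each bank will fail and depositors will move their money. The usual check on the forecaster still makes sense: collect the days on which the same forecast was posted, average the outcomes on those days, and compare the average with the forecast. But the forecaster now faces an audience that hears the forecast and need not react the same way twice.

If any reaction at all is allowed, the check cannot be passed (Oakes 1985). Foster and Vohra (1998) pass it by randomizing in secret. Foster (1999) randomizes between neighboring forecasts, so an opponent whose reaction varies little between neighbors gains little by seeing the draw. Kakade and Foster (2008) and Foster and Hart (2018, 2021) carry this idea to many events, with time bounds exponential in the number of events. Hazan and Kakade (2012) and Foster and Hart (2018) observe that such procedures must locate approximate fixed points.

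When the draw is secret, the exponential dependence can be avoided (Peng 2025; Fishelson, Golowich, Mohri and Schneider 2025). In a Euclidean ball of high dimension the time needed is $\exp\Theta(1/\epsilon)$ (Fishelson and Mohri 2026; Tang 2027). These rules mix forecasts that can be far apart, and their guarantees assume that the outcome does not respond to the draw.

A third literature, going back to Simon (1954), studies a reaction that stays fixed over time. Perdomo et al. (2020) treat contractions, and Perdomo (2025) obtains calibration relative to a given family of tests. Anagnostides et al. (2026) find a computational threshold at Lipschitz constant one.

Here the forecast is public, the reaction changes adversarially, and the dimension is arbitrary. Blackwell's (1956) condition for approaching a convex set asks that each mixed action of the opponent have a good reply. For us a good reply is an approximate fixed point. The right condition turns out to be that this reply can be *found*, and the main result is a converse to the observation that public calibration locates fixed points.

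Let $C$ be a nonempty closed convex set of diameter at most 1 in a real Hilbert space. Let $\mathcal F$ be a nonempty convex set of maps from $C$ to $C$, called *reactions*. The forecaster knows $\mathcal F$.

In period $t$ nature, knowing the past, picks $F_t\in\mathcal F$. Without seeing $F_t$, the forecaster draws a forecast $p_t\in C$. Nature sees $p_t$ and draws an outcome $X_t$ from any lottery with

$$E[X_t\mid \text{past},F_t,p_t]=F_t(p_t),\qquad \|X_t-F_t(p_t)\|\le2 .$$

The forecaster observes only $X_t$. All lotteries have finite support. Note that $\|X_t-p_t\|\le3$. The calibration score is

$$K_T=\frac1T\sum_{p}\Big\|\sum_{t\le T:\ p_t=p}(X_t-p)\Big\| .$$

Let $N(\epsilon)$ be the least $T$ for which some rule guarantees $EK_T\le\epsilon$ against every strategy of nature, and let it be infinite if there is none. When $\mathcal F$ consists of the constant maps, this is the usual problem with a secret draw.

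Now consider a problem with no changes of reaction. One unknown $F\in\mathcal F$ is fixed. We may name a point $q$ and get a reply close to $F(q)$. A *search plan* with $n\ge1$ questions specifies points

$$q_1,\quad q_2(a_1),\quad\ldots,\quad q_{n+1}(a_1,\ldots,a_n)$$

of $C$ for all possible replies $a_1,\ldots,a_n\in C$. The last point is its answer. The plan has tolerances $\eta_i$ and radii $\rho_i$, with $0<\eta_i\le\rho_i\le1$ for $i\le n$, and an accuracy $\rho_{n+1}=\epsilon$. Say that $F$ *fits* reply $i$ if $\|F(q_i)-a_i\|\le\eta_i$. The plan must satisfy, for each $i\le n+1$,

$$F\in\mathcal F\text{ fits replies }1,\ldots,i-1\quad\Longrightarrow\quad\|F(q_i)-q_i\|\le\rho_i. \tag{1}$$

Usually I take $\rho_1=\cdots=\rho_n=1$, so that (1) constrains only the answer. Let $Q(\epsilon,\eta)$ be the least number of questions in such a plan with every tolerance equal to $\eta$, and let it be infinite if there is none.

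A plan cannot simply be run against nature, because its replies go stale as soon as nature changes the reaction. The rule below keeps provisional replies on many time scales and repairs them one at a time.[^1]

Fix an integer $D\ge1$, a number $\gamma\in(0,1)$, and a multiple $T$ of $2^D$. Halve the set of periods $D$ times, so that a *block* of depth $j$ consists of $T/2^j$ consecutive periods. Write $v'$ and $v''$ for the first and second halves of a block $v$.

Each block carries a list $a_1(v),\ldots,a_n(v)$, from which the plan determines $q_1(v),\ldots,q_{n+1}(v)$. To *blank* the entries from $l$ on is to set $a_l=q_l$, then $a_{l+1}=q_{l+1}$, and so on. The block of depth 0 has a blank list.

1. In period $t$, draw $j$ uniformly from $\{0,\ldots,D-1\}$ and let $v$ be the block of depth $j$ containing $t$. With probability $1-\gamma$ announce $q_{n+1}(v)$. Otherwise draw $i$ uniformly from $\{1,\ldots,n\}$, announce $q_i(v)$, and call the period a *probe* of $(v,i)$.

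2. The first half $v'$ inherits the list of $v$. When $v'$ ends, let $b_i(v)$ be the point of $C$ closest to
$$q_i(v)+\frac{Dn}{\gamma|v'|}\sum_{t\in v'\text{ a probe of }(v,i)}\big(X_t-q_i(v)\big).$$

3. If $\|b_i(v)-a_i(v)\|\le\eta_i/2$ for all $i$, the second half $v''$ also inherits the list of $v$. Otherwise take the least $i$ for which this fails. The list of $v''$ keeps the entries before $i$, has $b_i(v)$ as entry $i$, and is blank after $i$.

Every list is known by the time its block starts. Below, $c$ and $c'$ are positive absolute constants, not always the same.

**Theorem 1** *Let $0<\epsilon\le1$ and $0<\eta\le\epsilon/4$. Then*

$$Q(\epsilon,\eta)\le N(\epsilon/17)\qquad\text{and}\qquad \log N(2\epsilon)\le\frac c\epsilon\Big(\frac{26}\eta\Big)^{2Q(\epsilon,\eta)},$$

*and the rule above achieves the second bound. If $Q(\epsilon,\epsilon/4)$ is finite for every $\epsilon$, one rule makes $EK_T\to0$ uniformly over nature's strategies. If it is infinite for some $\epsilon$, one strategy of nature makes $\limsup EK_T\ge\epsilon/16$ against every rule.*

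The negative statements in Theorem 1 use nature's freedom to add noise that may carry $X_t$ outside $C$. The lower bounds in the next theorem do not.

To forecast $d$ events, take $C=[0,1]^d$ with $\|x\|^2=\frac1d\sum_jx_j^2$. Call $F$ *order-preserving* if $p\le q$ in every coordinate implies $F(p)\le F(q)$ in every coordinate. Such a reaction need not be continuous.

**Theorem 2** *For $d$ events the following hold.*

*(i) If $\mathcal F$ is the class of $L$-Lipschitz maps with $L<1$, then $\log N(\epsilon)\le\epsilon^{-c_L}$ for $\epsilon\le1/2$, where $c_L$ depends only on $L$.*

*(ii) $N(\epsilon)$ is bounded independently of $d$ for the 1-Lipschitz maps. For any fixed $L$, the same is true for the $L$-Lipschitz maps with $\langle F(p)-F(q),p-q\rangle\le\|p-q\|^2$ for all $p,q$. It is also true for the $L$-Lipschitz maps that are gradients.*

*(iii) If $\mathcal F$ is the class of $L$-Lipschitz maps with $L>1$, there is an $\epsilon_L>0$ such that $N(\epsilon_L)\ge2^{cd}$ for all large $d$.*

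*(iv) If $\mathcal F$ is the class of order-preserving maps, then for all small $\epsilon$,*

$$\frac{c}{\epsilon^2}\ \le\ \log\log\ \sup_dN(\epsilon)\ \le\ \frac{c'\log(1/\epsilon)}{\epsilon^2}.$$

*Parts (i) and (ii) hold for every $C$. The lower bounds hold even if $X_t\in\{0,1\}^d$ and nature draws all its reactions before play begins.*

The second class in (ii) allows negative feedback of any fixed strength, as when drivers avoid the roads predicted to be busy. The class in (iv) is the natural one for bank runs. We will see that it can be searched with $O(\epsilon^{-2})$ questions at a tolerance of order $\epsilon^2$, so both exponentials in Theorem 1 are needed.

The rule also works for mutually exclusive outcomes under the $L_1$ score.

**Theorem 3** *Let $C$ be the probability simplex on $d\ge3$ outcomes and let each $X_t$ be a vertex. Use the total variation norm $\frac12\|x\|_1$ in the score, and let $\mathcal F$ be the maps that are 1-Lipschitz in this norm. Then $\log N(\epsilon)\le(\ln d)^{c_\epsilon}$, where $c_\epsilon$ depends only on $\epsilon$.*

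Linear maps of the simplex into itself are 1-Lipschitz. So Theorem 3 covers an opponent who sees one sample from the announced distribution and responds to it in any way.

I begin with the analysis of the rule. Until further notice, sums over blocks run over depths $0,\ldots,D-1$. Put

$$F_v=\frac1{|v|}\sum_{t\in v}F_t,\qquad M=\prod_{i=1}^n\Big(\frac{26\rho_i}{\eta_i}\Big)^2,\qquad\eta=\min_i\eta_i .$$

By convexity $F_v\in\mathcal F$. Call a play of the game *accurate* if

$$\|b_i(v)-F_{v'}(q_i(v))\|\le\eta_i/8\qquad\text{for all }v,i.$$

The following lemma holds play by play, so it does not matter how nature chose the $F_t$.

**Lemma 1** *On an accurate play,*

$$\frac1D\sum_v\frac{|v|}T\,\big\|F_v(q_{n+1}(v))-q_{n+1}(v)\big\|\le\epsilon+\frac MD .$$

*Proof.* Let

$$\Delta_i(v)=\tfrac12\big(F_{v'}(q_i(v))-F_{v''}(q_i(v))\big).$$

At the point $q_i(v)$ we then have $F_{v'}=F_v+\Delta_i$ and $F_{v''}=F_v-\Delta_i$. Let $r(v)$ be the least $i$ such that

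$$\|b_i(v)-a_i(v)\|>\eta_i/2\qquad\text{or}\qquad\|\Delta_i(v)\|>\eta_i/8,$$

and let $r(v)=n+1$ if there is none.

For $l<r(v)$, the values of $F_{v'}$, $F_v$ and $F_{v''}$ at $q_l(v)$ lie within $5\eta_l/8$, $6\eta_l/8$ and $7\eta_l/8$ of $a_l(v)$. All three maps therefore fit the first $r(v)-1$ replies, and (1) gives

$$\|F(q_i(v))-q_i(v)\|\le\rho_i\qquad\text{for }F\in\{F_v,F_{v'},F_{v''}\}\text{ and }i\le r(v). \tag{2}$$

So the norm in the lemma is at most $\epsilon$ when $r(v)=n+1$, and it is always at most 1. The weights $|v|/T$ sum to $D$. Writing

$$W_i=\sum_{v:\ r(v)\le i}\frac{|v|}T,\qquad W_0=0,$$

it is enough to prove $W_n\le M$.

Every list satisfies

$$\|a_i-q_i\|\le2\rho_i. \tag{3}$$

This is clear for a blank entry. Any other entry was written as $b_i(w)$ for some block $w$, and $q_i$ has not changed since. At $w$ the earlier entries passed the test in step 3, so $F_{w'}$ fits them. By (1) and accuracy, $\|b_i(w)-q_i\|\le\rho_i+\eta_i/8$.

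Fix $i$. For each block, including those of depth $D$, let $\Phi(v)$ be

$$\|F_v(q_i(v))-a_i(v)\|^2-11\,\|F_v(q_i(v))-q_i(v)\|^2,$$

truncated to the interval $[-11\rho_i^2,\,9\rho_i^2]$. Let

$$\delta(v)=\tfrac12\big(\Phi(v')+\Phi(v'')\big)-\Phi(v).$$

If $r(v)<i$, I use only the bound $\delta(v)\le20\rho_i^2$.

Suppose $r(v)\ge i$. Then $q_i$ is the same at $v$, $v'$ and $v''$. By (2) and (3), none of the three values is truncated. If entry $i$ is unchanged, the parallelogram law gives $\delta(v)=-10\|\Delta_i\|^2$.

If entry $i$ is replaced, there is an extra term $(x^2-y^2)/2$, where

$$x=\|F_{v''}(q_i)-b_i(v)\|\le\eta_i/8+2\|\Delta_i\|,\qquad y=\|F_{v''}(q_i)-a_i(v)\|.$$

A replacement implies $x+y>\eta_i/2$, and so $x^2+y^2>\eta_i^2/8$. Hence

$$\frac{x^2-y^2}2\le x^2-\frac{\eta_i^2}{16}\le8\|\Delta_i\|^2-\frac{\eta_i^2}{32}.$$

Thus $\delta(v)\le0$ whenever $r(v)\ge i$. When $r(v)=i$, either the entry is replaced or $\|\Delta_i\|>\eta_i/8$. In both cases $\delta(v)\le-\eta_i^2/32$.

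The sum $\sum_v(|v|/T)\,\delta(v)$ telescopes to the average of $\Phi$ at depth $D$ minus its value at depth 0. It is therefore at least $-20\rho_i^2$. Combining the cases,

$$\frac{\eta_i^2}{32}(W_i-W_{i-1})\le20\rho_i^2\,(1+W_{i-1}).$$

Since $\eta_i\le\rho_i$, this gives $1+W_i\le(26\rho_i/\eta_i)^2(1+W_{i-1})$. Multiplying over $i$ proves $W_n\le M$. ∎

*Proof of Theorem 1.* First I bound the chance of an inaccurate play. Given the past and $F_t$, a period of $v'$ is a probe of $(v,i)$ with probability $\gamma/(Dn)$. So the expression in step 2 differs from $F_{v'}(q_i(v))$ by a sum of martingale differences. The second moment of this sum is at most

$$\frac{9Dn}{\gamma|v'|}\le\frac{9Dn2^D}{\gamma T}.$$

Projecting onto $C$ can only reduce the error. There are fewer than $n2^D$ pairs $(v,i)$. By Chebyshev's inequality the play is inaccurate with probability at most $576Dn^24^D/(\gamma\eta^2T)$.

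Next I bound the score. By the triangle inequality we may count each probe separately and group the other periods by the block that was drawn. Probes contribute at most $3\gamma$ to $EK_T$.

Fix a block $v$ and write $p=q_{n+1}(v)$. The sum of $X_t-p$ over its group equals

$$\frac{1-\gamma}D\,|v|\,\big(F_v(p)-p\big)$$

plus a sum of martingale differences with second moment at most $9|v|/D$. By Cauchy–Schwarz, the expected norms of these martingale sums add up to at most $3\sqrt{2^DT}$. The displayed terms contribute at most $\epsilon+M/D$ to the score on accurate plays, by Lemma 1, and at most 1 on the others. Therefore

$$EK_T\le\epsilon+\frac MD+3\gamma+3\sqrt{\frac{2^D}T}+\frac{576\,Dn^24^D}{\gamma\eta^2T}.$$

Take $D=\lceil4M/\epsilon\rceil$ and $\gamma=\epsilon/12$. Let $T$ be the first multiple of $2^D$ above $27648\,Dn^24^D/(\epsilon\eta)^2$. Each of the last four terms is then at most $\epsilon/4$. Since $n\le M$, every plan of accuracy $\epsilon$ yields

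$$\log N(2\epsilon)\le c\Big(\frac M\epsilon+\log\frac1\eta\Big). \tag{4}$$

With all radii equal to 1 and all tolerances equal to $\eta$, this gives the second inequality of the theorem.

For the first inequality it suffices to take $\eta=\epsilon/4$, since a plan remains valid when its tolerances shrink. Suppose $T<Q(\epsilon,\epsilon/4)$.

A *record* is a finite set of pairs $(q,a)$ of questions and replies. A point is *certified* by a record if every reaction fitting the record moves it by at most $\epsilon$. A record is *$k$-winning* if the searcher can be sure of certifying some point within $k$ more questions. The empty record is not $T$-winning. If a record is not $k$-winning and $k\ge1$, then every question has a reply that leaves the record not $(k-1)$-winning.

So nature can answer any $T$ questions without certifying a point. Each record it produces is fitted by some reaction, since otherwise every point would be certified. Each pair in it has $\|a-q\|>3\epsilon/4$, since otherwise $q$ would be certified.

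Nature plays as follows. In each period it uses a reaction $F_t$ that fits its current record.

- If $p_t$ is new, nature treats it as a question and adds a reply $a$ to the record as above. It sets $u(p_t)=(a-p_t)/\|a-p_t\|$ and draws $X_t=F_t(p_t)\pm2u(p_t)$ with a fair coin.
- If $p_t$ has been used before, nature sets $X_t=F_t(p_t)$.

At a repeated use, $\langle u(p_t),X_t-p_t\rangle\ge\epsilon/2$. At a first use this inner product is at least $-3$, and it is at least 1 if the sign is plus. Let $U$ be the number of distinct forecasts and $U_+$ the number that got a plus sign. Then

$$TK_T\ge U_+\qquad\text{and}\qquad TK_T\ge\frac\epsilon2(T-U)-3U\ge\frac{\epsilon T}2-\frac72U .$$

Also $EU_+=EU/2$. Adding seven times the first inequality to the second and taking expectations gives $EK_T\ge\epsilon/16$. This holds for every $T<Q(\epsilon,\epsilon/4)$, which proves the first inequality.

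If $Q(\epsilon,\epsilon/4)$ is infinite, nature runs this strategy afresh over stretches so long that the preceding history is a vanishing fraction of each. An earlier period changes $TK_T$ by at most 3. Hence $\limsup EK_T\ge\epsilon/16$.

If it is always finite, then so is $N(1/k)$ for each $k$. In stage $k$ the forecaster makes fresh runs of length $N(1/k)$, each with expected score at most $1/k$. The stage ends after the first run that leaves the elapsed time above $kN(1/(k+1))$. The quantity $TK_T$ is subadditive over runs, and an unfinished run in stage $k+1$ adds at most $3/k$ to the score. So $EK_T\to0$ uniformly. ∎

The upper bounds in Theorem 2 now require only search plans. These are classical iterations, and I need only check that they tolerate inexact replies.

*Proof of Theorem 2(i).* Let $q_1$ be arbitrary and take

$$q_{i+1}=a_i,\qquad\rho_i=\Big(\frac{1+L}2\Big)^{i-1},\qquad\eta_i=\frac{(1-L)\rho_i}4 .$$

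If $F$ fits the first $i$ replies, then by induction

$$\|F(q_{i+1})-q_{i+1}\|\le L\|a_i-q_i\|+\eta_i\le L\rho_i+2\eta_i=\rho_{i+1}.$$

So (1) holds, and accuracy $\epsilon$ is reached with $n=O_L(\log(1/\epsilon))$. Both $M=(104/(1-L))^{2n}$ and $1/\eta$ are bounded by powers of $1/\epsilon$. Now apply (4). ∎

*Proof of Theorem 2(ii).* Suppose first that every reaction is $(1+\mu)$-Lipschitz, where $0<\mu\le1/3$. Take $q_{i+1}=(1-2\mu)a_i+2\mu q_1$. The map $G=(1-2\mu)F+2\mu q_1$ is $(1-\mu)$-Lipschitz. If $F$ fits the replies with tolerance $\eta$, then

$$\|G(q_{i+1})-q_{i+1}\|\le(1-\mu)\|G(q_i)-q_i\|+2\eta .$$

With $n=\lceil\mu^{-1}\ln(2/\mu)\rceil$ and $\eta=\mu^2/4$ we get

$$\|F(q_{n+1})-q_{n+1}\|\le(1-\mu)^n+2\eta/\mu+2\mu\le3\mu. \tag{5}$$

For 1-Lipschitz maps $\mu$ can be as small as we like. This plan works in any norm.

For the second class, put $\tilde F(p)=p+\theta(F(p)-p)$ for a small $\theta>0$. Expanding the square shows that

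$$\|\tilde F(p)-\tilde F(q)\|^2\le\big(1+\theta^2(1+L)^2\big)\|p-q\|^2 .$$

A reply $a$ for $F$ at $q$ gives the reply $q+\theta(a-q)$ for $\tilde F$, with no greater error. Apply (5) to $\tilde F$ with $\mu=\theta^2(1+L)^2$. The answer is moved by $F$ at most $3\mu/\theta=3\theta(1+L)^2$, which can be made as small as we like.

For $F=\nabla\Psi$, let $V(p)=\|p\|^2/2-\Psi(p)$. Its gradient $p-F(p)$ is $(1+L)$-Lipschitz and has norm at most 1, so $V$ varies by at most 1 on $C$. Take $\eta=\epsilon/4$ and move from $q_i$ to $q_i+(a_i-q_i)/(1+L)$. If $F$ fits the reply and $g=\|a_i-q_i\|>3\epsilon/4$, this step lowers $V$ by at least

$$\frac{g(g/2-\eta)}{1+L}\ge\frac{3\epsilon^2}{32(1+L)}.$$

So among $\lceil11(1+L)/\epsilon^2\rceil$ questions, one has $\|a_i-q_i\|\le3\epsilon/4$. Answering with that question gives accuracy $\epsilon$. In all three cases (4) finishes the proof. ∎

For part (iii) I use the query form of the construction in Section 3 of Rubinstein (2016), which builds on Hirsch, Papadimitriou and Vavasis (1989) and Babichenko (2016).

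**Theorem 4 (Rubinstein 2016)** *There are constants $L_0>1$ and $c_0>0$ such that the following holds for all large $d$, in the root mean square norm. Suppose a randomized algorithm, given exact evaluations of any $L_0$-Lipschitz map $G$ of $[0,1]^d$ into itself, returns a point with $\|G(p)-p\|\le c_0$ with probability at least $2/3$. Then in the worst case it makes at least $2^{c_0d}$ evaluations.*

*Proof of Theorem 2(iii).* Let $\lambda=\min\{1,(L-1)/(L_0-1)\}$. Given $G$, the map $F(p)=(1-\lambda)p+\lambda G(p)$ is $L$-Lipschitz. Let nature use $F$ in every period and draw the $d$ events independently. Simulating a period takes one evaluation of $G$.

Project the total error at each forecast $p$ on the direction of $F(p)-p$. This gives

$$EK_T\ge\lambda\,E\|G(p_\tau)-p_\tau\|,$$

where $\tau$ is a uniformly random period. If a rule guarantees $EK_T\le\lambda c_0/3$, then by Markov's inequality $p_\tau$ meets the requirement of Theorem 4. Hence $T\ge2^{c_0d}$. ∎

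*Proof of the upper bound in Theorem 2(iv).* Take $n=\lceil4/\epsilon^2\rceil$ and $\eta=\epsilon/(8\sqrt n)$. For $i\le n$, let $q_i$ be the coordinatewise maximum of $0,a_1,\ldots,a_{i-1}$.

In each coordinate the increments $(a_i-q_i)^+$ sum to at most 1. So $\sum_i\|(a_i-q_i)^+\|^2\le1$, and some $i$ has $\|(a_i-q_i)^+\|\le\epsilon/2$. Answer with this $q_i$.

Suppose $F$ fits the replies, and put $e_l=a_l-F(q_l)$. For $l<i$ we have $F(q_l)\le F(q_i)$, and so $a_l-a_i\le e_l-e_i$. Thus, coordinate by coordinate,

$$(q_i-a_i)^+\le\max_{l\le i}|e_l-e_i| .$$

The right side has norm at most $2\eta\sqrt n=\epsilon/4$. Therefore $\|F(q_i)-q_i\|\le3\epsilon/4+\eta\le\epsilon$, and (4) gives the bound. ∎

The lower bound needs a different idea. Outcomes will carry random labels attached to intervals of time, as in Peng (2025). A calibrated forecast then reveals whether it is being used within one interval or across several. Nature reads this off the forecast and runs a binary search for the time scale on which the forecast fails. In this way $k$ pairs of coordinate groups cover $2^k-1$ time scales.

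*Proof of the lower bound in Theorem 2(iv).* Fix $k\ge1$ and let $h=2^k-1$, $m=2^{k+15}$ and $d=2km$. I will show that every rule has $EK_T>1/(400\sqrt k)$ for every $T\le2^h$. Taking $k=\lfloor(400\epsilon)^{-2}\rfloor$ then proves the bound.

Split the coordinates into groups $A_1,B_1,\ldots,A_k,B_k$ of size $m$. Write $x(S)$ for the average of a vector $x$ over a set $S$ of coordinates. Arrange the *scales* $0,\ldots,h-1$ in a complete binary search tree with levels $1,\ldots,k$.

An *$s$-interval* is one of the dyadic intervals of length $2^s$ in $\{1,\ldots,2^h\}$. For each scale $s$ at level $i$ and each $s$-interval $I$, nature draws sets $S_I\subset A_i$ and $Z_I\subset B_i$ of size $m/2$. The draws are uniform and independent.

Given a period $t$ and a forecast $p$, define the *active* scales as follows. The root is active. If $s$ is active at level $i<k$, then:

- its smaller child is active if $p(S_I)\ge.6$ for some $s$-interval $I$ that starts at or before $t$;
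- its larger child is active if $p(A_i\setminus S_I)\ge.25$ for every $s$-interval $I$ that starts at or before $t$.

Each active scale $s$ contributes the set $S_I$ of the $s$-interval containing $t$. It also contributes $Z_I$ for every $s$-interval that ended before $t$ and has $p(S_I)\ge.6$. Let $F_t(p)$ be the indicator of the union of the contributed sets, and let $X_t=F_t(p_t)$. Raising $p$ preserves every one of these conditions, so $F_t$ is order-preserving.

Consider the following inequalities, in which $i$ is the level of the scale of $I$:

$$|p_t(S_I)-p_t(A_i)|\le.01\quad\text{if $I$ starts at or after }t, \tag{6}$$

$$|p_t(Z_I)-p_t(B_i)|\le.01\quad\text{if $I$ ends at or after }t, \tag{7}$$

$$\big|\,|S_I\cap S_J|/|S_I|-\tfrac12\,\big|\le.01\quad\text{if $I\ne J$ have the same scale}. \tag{8}$$

In (6) and (7) the set has played no part in $X_1,\ldots,X_{t-1}$, so it is independent of $p_t$. By Hoeffding's (1963) inequality for sampling without replacement, each inequality fails with probability at most $2e^{-m/10^4}$. There are at most $8\cdot4^h$ of them, and $16\cdot4^he^{-m/10^4}<1/2$. So with probability above $1/2$ they all hold. Assume from now on that they do.

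Let $p$ be any forecast that is used, let $t_0$ be its first use, and let $y$ be the average outcome over its uses. It suffices to prove $\|y-p\|>1/(200\sqrt k)$. Suppose not. Then by Cauchy–Schwarz,

$$|y(S)-p(S)|\le.01\quad\text{whenever }|S|\ge m/2. \tag{9}$$

Let $w_I$ be the fraction of the uses of $p$ that fall in $I$. I claim that at each level exactly one scale is active for $p$, and that it is the same at every use of $p$. This is true at the root.

Suppose it is true at level $i$, with active scale $s$. On $A_i$ we then have $y=\sum_Iw_I\mathbf 1_{S_I}$, where the sum is over $s$-intervals. By (8) and (9), every $s$-interval satisfies

$$\Big|p(A_i)-\frac12\Big|\le.01,\qquad\Big|p(S_I)-\frac{1+w_I}2\Big|\le.02,\qquad\Big|p(A_i\setminus S_I)-\frac{1-w_I}2\Big|\le.02. \tag{10}$$

There are two cases. In the first, $p(S_I)<.6$ for every $s$-interval. Then (10) gives $w_I<.24$ and $p(A_i\setminus S_I)>.25$ for all of them. Call $s$ *spread*. If $i<k$, only its larger child is active, at every use of $p$.

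In the second case, $p(S_I)\ge.6$ for some $s$-interval $I$. By (10), $w_I>0$, so $I$ does not end before $t_0$. By (6) and (10), $I$ starts before $t_0$. So $I$ contains both $t_0-1$ and $t_0$. It follows that $I$ is unique and that $s\ge1$.

Every use of $p$ outside $I$ comes after $I$ has ended. Hence $y=(1-w_I)\mathbf 1_{Z_I}$ on $B_i$. By (7) and (9),

$$\frac{1-w_I}2=y(Z_I)-y(B_i)\le.03 .$$

Thus $w_I\ge.94$, and (10) gives $p(A_i\setminus S_I)\le.05$. Call $s$ *concentrated*. If $i<k$, only its smaller child is active, at every use of $p$. This proves the claim.

The active scales thus trace a binary search, moving up from spread scales and down from concentrated ones. Count the extra scale $h$ as concentrated, since its one interval contains every period. The search cannot end below scale 0, because concentrated scales are at least 1. So it ends between a spread scale $s$ and a concentrated scale $s+1$.

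Some $(s+1)$-interval then holds at least $.94$ of the uses of $p$, while each of its two halves holds less than $.24$. This contradiction completes the proof. ∎

*Proof of Theorem 3.* Here $\|\cdot\|$ is the total variation norm. Use the plan behind (5), whose $n$ and $\eta$ depend only on $\epsilon$, with all radii equal to 1. Run the same rule, with Euclidean projection in step 2. The proof of Lemma 1 used the inner product only through $\Phi$, so I supply another $\Phi$.

Let $\Lambda=e^2\ln d$, $\beta=1+1/\ln d$ and $R(x)=\Lambda\|x\|_\beta^2$. Let $R_a$ be the affine function tangent to $R$ at $a$. For $1<\beta\le2$, the function $\|\cdot\|_\beta^2$ exceeds its tangent at $a$ by at least $(\beta-1)\|x-a\|_\beta^2$ (Ball, Carlen and Lieb 1994). Also $\|x\|_1/e\le\|x\|_\beta\le\|x\|_1$. So for $a,x\in C$ and any $z$,

$$0\le R(x)\le\Lambda,\qquad R(x)-R_a(x)\ge\|x-a\|^2,\qquad|\langle\nabla R(a),z\rangle|\le4\Lambda\|z\| .$$

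Strengthen the definition of an accurate play by requiring errors of at most $\eta^2/(64\Lambda)$. With $\kappa=514\Lambda^2/\eta^2$, put

$$\Phi(v)=-R_{a_i(v)}\big(F_v(q_i(v))\big)-\kappa R\big(F_v(q_i(v))\big).$$

Suppose $r(v)\ge i$. If entry $i$ is unchanged, then $\delta(v)\le-\kappa\|\Delta_i\|^2$. If its value $a$ is replaced by $b$, write $x=F_{v''}(q_i)$. The extra term in $\delta(v)$ is

$$\frac{R_a(x)-R_b(x)}2=-\frac{R(b)-R_a(b)}2-\frac{\langle\nabla R(b)-\nabla R(a),x-b\rangle}2\le-\frac{\eta^2}8+4\Lambda\|x-b\| .$$

By accuracy this is at most

$$-\frac{\eta^2}{16}+8\Lambda\|\Delta_i\|\le-\frac{\eta^2}{32}+\frac{512\Lambda^2}{\eta^2}\|\Delta_i\|^2 .$$

So once again $\delta(v)\le0$ when $r(v)\ge i$, and $\delta(v)\le-\eta^2/32$ when $r(v)=i$. The range of $\Phi$ has length at most $c\Lambda^3/\eta^2$. The same telescoping sum proves Lemma 1 with $M=(c\Lambda^3/\eta^4)^n$.

Compute the two second moments in the proof of Theorem 1 in the Euclidean norm, and convert them by $\|x\|\le\sqrt d\,\|x\|_2$. Together with the stronger accuracy requirement, this multiplies the horizon needed by at most $cd\Lambda^2/\eta^2$. Therefore $\log N(2\epsilon)\le c(M/\epsilon+\log d)$, which proves the theorem. ∎

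These horizons are too long for practical use, and for self-fulfilling reactions Theorem 2(iv) shows that this cannot be helped. I do not know whether a single exponential suffices for the classes in Theorem 2(ii), or whether the horizon in Theorem 3 can be made polynomial in $d$.

[^1]: Choosing a time scale at random comes from Dagan et al. (2024) and Peng and Rubinstein (2024). Peng (2025) and Fishelson et al. (2025) brought it to calibration. The count of repairs in Lemma 1 combines an energy argument, of the kind used for regularity lemmas, with the bookkeeping of the finite injury method in computability theory.
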